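# Rank-and-Drift Sampling for Best-Arm Identification: Optimal Best-of-Both-Worlds Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best-arm identification with $K$ arms, where the learner is not told whether the rewards are stochastic or adversarial. Abbasi-Yadkori et al. (2018) showed that robustness to an adversary limits the stochastic error exponent to order $1/H_{\rm BOB}$, for a gap-dependent complexity $H_{\rm BOB}$. Their policy comes within a factor $\log^2K$ of this limit. We close the gap up to universal constants. We give an anytime, parameter-free policy with stochastic exponent $\Omega(1/(H_{\rm BOB}\log K))$ and an adversarial exponent of optimal order. We prove that the remaining logarithm is necessary, even on instances where robustness already costs a polynomial factor in $K$. The logarithm disappears if the learner knows the budget and one scale-free statistic of the gaps, and a Kraft-type inequality describes the cost of adapting to that statistic.

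## 1 Introduction

In fixed-budget best-arm identification, a learner samples $K$ arms for $n$ rounds and then names the arm it believes to be best (Audibert et al., 2010). This models an A/B test or a screening experiment of fixed duration. For i.i.d. rewards, Successive Rejects and Sequential Halving (Karnin et al., 2013) discard poor arms early, and their error probabilities are optimal in a worst-case sense (Carpentier and Locatelli, 2016).

Discarding arms is unsafe when rewards change over time, since an arm that starts badly may have the largest total at the end. Uniformly random sampling is safe against any fixed reward sequence, but it wastes most of its budget on easy stochastic instances.

Abbasi-Yadkori et al. (2018) asked for a Best-of-Both-Worlds (BOBW) learner that handles both cases. They proved that robustness raises the stochastic complexity to a quantity $H_{\rm BOB}$, defined in (1) below. They also proposed a robust policy, P1, with complexity $O(H_{\rm BOB}\log^2K)$. The problem has since been extended to linear bandits (Xiong et al., 2024), and the purely stochastic theory has been refined (Komiyama et al., 2022; Degenne, 2023). To our knowledge, neither of the two bounds has been improved. This leaves the following question:

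> *What is the best stochastic error exponent of a learner that remains reliable on adversarial rewards?*

**Contributions.** We answer this question up to universal constants.

- We give an anytime, parameter-free policy with stochastic complexity $O(H_{\rm BOB}\log K)$ and the adversarial complexity of uniform sampling (Theorem 3.1 and Corollary 3.3). A sharper analysis of P1 cannot give this, because P1 does lose $\log^2K$ (Proposition 3.6).
- Given the budget and a constant-factor estimate of an effective number of arms $\kappa$, the policy has complexity $O(H_{\rm BOB})$ (Corollary 3.4). The lower bound of Abbasi-Yadkori et al. is therefore attained for every list of gaps.
- Without knowledge of $\kappa$, every robust learner loses a factor $\Omega(\log K)$. We also determine how this loss can be distributed over the values of $\kappa$ (Theorem 3.5).

## 2 Preliminaries

**Notation.** Let $K\ge2$, $[K]=\{1,\dots,K\}$, $L_K=\sum_{r=1}^K1/r$ and $W=\lceil\log_2K\rceil$. Logarithms without a base are natural. A ranking is a permutation of $[K]$ that gives rank 1 to the largest value, with ties broken arbitrarily.

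### 2.1 Problem setting

In round $t\in[n]$, the learner draws an arm $I_t$ from a distribution $p(t)$ that depends on the past, and observes the reward $g_{t,I_t}\in[0,1]$. After round $n$ it recommends an arm $J_n$. There are two regimes.

- In the *stochastic regime*, the vectors $g_t$ are i.i.d., and $\mu_i$ is the mean of $g_{t,i}$.
- In the *adversarial regime*, the table $(g_{t,i})$ is arbitrary but fixed in advance, and $\mu_i=\frac1n\sum_tg_{t,i}$.

We assume that the best arm is unique, and write $\mathrm{err}_n$ for the probability that $J_n$ differs from it. For the analysis, sort the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_i=\mu_1-\mu_i$, $\Delta_{\min}=\Delta_2$ and $M=\max_{i\ge2}i/\Delta_i$. Note that $M\ge K$. The relevant complexities are

$$
H_{\rm SR}=\max_{i\ge2}\frac{i}{\Delta_i^2}\ \le\ H_{\rm BOB}=\frac{M}{\Delta_{\min}}\ \le\ H_{\rm UNIF}=\frac{K}{\Delta_{\min}^2}.\tag{1}
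$$

We call $\kappa=M\Delta_{\min}\in[2,K]$ the *effective number of arms*, since $H_{\rm BOB}=\kappa/\Delta_{\min}^2$. It does not change when all gaps are multiplied by the same factor.

The *error exponent* on a stochastic instance $\nu$ is $\Gamma(\nu)=\liminf_n\frac1n\log(1/\mathrm{err}_n)$. A learner, which may depend on $n$, is *robust* if for every $\Delta>0$ its largest error over reward tables with $\Delta_{\min}\ge\Delta$ tends to zero as $n\to\infty$. Our lower bounds assume only this property.

We use the importance-weighted estimates of Auer et al. (2002), together with their variance proxies:

$$
\hat g_{t,i}=\frac{g_{t,i}\mathbf 1\{I_t=i\}}{p_i(t)},\qquad \hat G_{t,i}=\sum_{t'\le t}\hat g_{t',i},\qquad V_i=\sum_{t\le n}\frac1{p_i(t)}.
$$

### 2.2 Previous approaches in best-arm identification

Say that a policy has complexity $H$ if its error is $\exp(-\Omega(n/H))$, up to factors polynomial in $K$ and $n$. Successive Rejects has stochastic complexity $H_{\rm SR}\log K$, but it is not robust. Uniform sampling has adversarial complexity $H_{\rm UNIF}$, which Abbasi-Yadkori et al. (2018) showed to be optimal.

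Their policy P1 ranks the arms in round $t$ by $\hat G_{t-1,i}$ and draws the arm of rank $r$ with probability $1/(rL_K)$. It recommends a maximizer of $\hat G_{n,i}$. The table compares these guarantees with ours. Our proofs do not rely on the earlier results.

| Policy | Stochastic complexity | Adversarial complexity |
|---|---|---|
| Successive Rejects | $H_{\rm SR}\log K$ | not robust |
| Uniform sampling | $H_{\rm UNIF}$ | $H_{\rm UNIF}$ |
| P1 | $H_{\rm BOB}\log^2K$ | $H_{\rm UNIF}\log K$ |
| Algorithm 1, parameter-free | $H_{\rm BOB}\log K$ | $H_{\rm UNIF}$ |
| Algorithm 1, given $n$ and $\kappa$ | $H_{\rm BOB}$ | $H_{\rm UNIF}$ |

## 3 Rank-and-drift sampling for best-arm identification

We first explain informally where the two logarithms of P1 come from. We then give the policy and its guarantees.

### 3.1 Technical challenges

A robust learner must judge an arm by its reward over all rounds, including the early rounds in which it did not yet know which arms mattered. To reach error $e^{-n/H_{\rm BOB}}$ with importance weighting, we need $V_1=O(n\kappa)$ outside an event of that probability.

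At this confidence level, up to about $\kappa/\theta$ arms may still be best at time $\theta n$. Sampling them evenly adds about $n\kappa$ to $V_1$ each time $\theta$ doubles. Every one of the $\log(K/\kappa)$ time scales can therefore use the whole allowance. This is one logarithm, and the normalizer $L_K$ is the other.

Favoring the empirical leaders does not solve the problem by itself. The best arm can be underestimated moderately at every time scale, and this is no less likely than one large underestimate. However, such an error shrinks as time passes, so the estimates of that arm drift. Drift is observable, and under i.i.d. rewards few arms can drift much. We can therefore afford to sample those arms heavily.

### 3.2 Proposed policy

Epoch $s=0,1,\dots$ consists of the rounds $2^s\le t<2^{s+1}$, and a fixed distribution $p_s$ is used throughout it. Round $n$ lies in epoch $S=\lfloor\log_2n\rfloor$. For a completed epoch, define

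$$
\hat\mu_{s,i}=\min\Big\{1,\ 2^{-s}\sum_{t\in\text{epoch }s}\hat g_{t,i}\Big\}.
$$

Its scale of error is $\sigma_{s,i}=(2^sp_{s,i})^{-1/2}$, which is known at the start of the epoch.

**Sampling.** Let $r_{s,i}$ be the rank of $\hat\mu_{s-1,i}$, with an arbitrary ranking for $s=0$. Let $r'_{s,i}$ be the rank of the *drift score*

$$
Z_{s,i}=\max_{\max\{1,s-W\}\le h\le s-1}\frac{|\hat\mu_{h,i}-\hat\mu_{h-1,i}|}{\sigma_{h,i}+\sigma_{h-1,i}},
$$

where an empty maximum is zero. The input is a sequence of *rank profiles* $\phi_s:[K]\to[0,1]$ with $\sum_r\phi_s(r)\le1$. We set

$$
p_{s,i}=\frac{q_{s,i}}{\sum_{i'}q_{s,i'}},\qquad q_{s,i}=\frac1K+\phi_s(r_{s,i})+\frac1{2(r'_{s,i})^2}.\tag{2}
$$

Each of the three terms sums to at most one over the arms, so $p_{s,i}\ge q_{s,i}/3\ge1/(3K)$.

**Recommendation.** We compare estimated totals, with a bonus for the leader of the latest ranking:

$$
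J_n\in\arg\max_i\big\{\hat G_{n,i}+\tau\mathbf 1\{r_{S,i}=1\}\big\},\qquad \tau=2\sqrt{nK\log K}.\tag{3}
$$

> **Algorithm 1: Rank-and-drift sampling**
>
> **Input:** rank profiles $(\phi_s)$.
>
> 1. At the start of epoch $s$, compute the rankings $r_s$ and $r'_s$, and the distribution $p_s$ in (2).
> 2. In each round of epoch $s$, draw $I_t\sim p_s$ and update $\hat G_t$.
> 3. After round $n$, recommend $J_n$ as in (3).

Our profiles are built from the decreasing functions

$$
f_j(r)=\frac1{3j}\min\big\{(j/r)^{1/2},\,(j/r)^2\big\},\qquad j,r>0.
$$

They satisfy $\sum_{r\ge1}f_j(r)\le\int_0^\infty f_j=1$ and $f_j(r)\le1/(3r)$.

Several ingredients have precedents. Sampling by rank and comparing importance-weighted totals come from P1. Using only the latest phase for ranking follows Sequential Halving. Rank weights that decay more slowly than $1/r$, and so normalize without a logarithm, were used for exploration by Kim et al. (2025). Bubeck and Slivkins (2012) test for non-stochastic behavior in order to switch algorithms. Here a drift statistic allocates samples instead, and it is needed in the stochastic regime.

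### 3.3 Theoretical guarantees

The adversarial guarantee is a routine consequence of the uniform term in (2).

**Theorem 3.1.** *In the adversarial regime, Algorithm 1 with any rank profiles satisfies*

$$
\mathrm{err}_n\le K\exp\Big(-\frac{n}{96H_{\rm UNIF}}\Big).
$$

The proof is in Appendix B. Our main result concerns the stochastic regime. Throughout, $c=2^{-32}$; we have not optimized this constant.

**Theorem 3.2.** *Let $k\ge2$ and $\pi\in(0,1]$. Suppose that $\phi_s(r)\ge\pi f_{k2^{S-s}}(r)$ for all $s\le S$ and $r\in[K]$. In the stochastic regime, Algorithm 1 satisfies*

$$
\mathrm{err}_n\le K\exp\Big(-\frac{c\,\pi n}{H_{\rm BOB}}\min\Big\{\frac\kappa k,\frac k\kappa\Big\}\Big).
$$

Section 3.4 outlines the proof, and Appendices A and C give the details.

The profile $1/(rL_K)$ meets the hypothesis with $\pi=1/L_K$ for every $k$ and $n$. Choosing $k=\kappa$ in the analysis gives a guarantee that requires no knowledge of the instance or the budget.

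**Corollary 3.3.** *With $\phi_s(r)=1/(rL_K)$, for every stochastic instance and every $n$,*

$$
\mathrm{err}_n\le K\exp\Big(-\frac{c\,n}{H_{\rm BOB}L_K}\Big).
$$

Other profiles favor some values of $\kappa$ over others. Let $\mathcal K=\{2,4,\dots,2^{\lfloor\log_2K\rfloor}\}$. For $k\in\mathcal K$, let $\mathcal C_k$ be the class of stochastic instances with $k/4\le\kappa\le4k$. These classes cover all instances, and Theorem 3.2 gives the following.

**Corollary 3.4.** *Let $\pi_k\ge0$ with $\sum_{k\in\mathcal K}\pi_k\le1$, and take $\phi_s=\sum_k\pi_kf_{k2^{S-s}}$. Then, for every $k\in\mathcal K$ and every instance in $\mathcal C_k$,*

$$
\mathrm{err}_n\le K\exp\Big(-\frac{c\,\pi_kn}{4H_{\rm BOB}}\Big).
$$

A point mass gives complexity $O(H_{\rm BOB})$ on the chosen class. The weights $\pi_{2^a}=\frac1{2|\mathcal K|}+\frac1{4a^2}$ give $O(H_{\rm BOB}\min\{\log K,\log^2\kappa\})$ on all instances at once. The next theorem shows that the constraint on $\sum_k\pi_k$ is necessary up to a constant.

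**Theorem 3.5.** *Every robust learner satisfies the following.*

*(a)* $\displaystyle\sum_{k\in\mathcal K}\ \inf_{\nu\in\mathcal C_k}H_{\rm BOB}(\nu)\,\Gamma(\nu)\le44.$

*(b) If $K\ge256$, there is a Bernoulli instance on which*

$$
\Gamma\le\frac{110}{H_{\rm BOB}\log K},\qquad H_{\rm SR}\le4K^{-1/8}H_{\rm BOB},\qquad H_{\rm BOB}\le K^{-5/8}H_{\rm UNIF}.
$$

Part (a) matches Corollary 3.4, and part (b) matches Corollary 3.3. Part (a) adapts the argument of Carpentier and Locatelli (2016). Part (b) has no purely stochastic counterpart, because on such instances Successive Rejects has an exponent polynomially larger than $1/H_{\rm BOB}$. The costs of robustness and of adaptation therefore multiply.

Finally, P1 itself is suboptimal.

**Proposition 3.6.** *Let $K\ge4$. On the Bernoulli instance with $\mu_1=\frac12$ and $\mu_i=\frac12-\frac{i}{8K}$ for $i\ge2$, P1 has $\Gamma\le48/(H_{\rm BOB}\log^2K)$.*

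Both lower bounds are proved in Appendix D.

### 3.4 Proof sketch of the error bound in the stochastic regime

The notation introduced here is also used in Appendices A and C. Put

$$
\varepsilon=\min\Big\{\Delta_{\min},\frac kM\Big\},\qquad b=\frac{2^{-15}\pi n\varepsilon^2}{k},\qquad \omega=\sqrt{\frac{4\log K}{b}}.
$$

Since $\varepsilon^2/k=\min\{\kappa/k,k/\kappa\}/H_{\rm BOB}$, Theorem 3.2 states that $\mathrm{err}_n\le K\exp(-2^{-17}b)$. This is trivial if $\omega>1$, so we assume $\omega\le1$.

From $\varepsilon\le k/M\le k/K$ we get $b\le n\varepsilon/K$. As $b>2$, it follows that $n>2K$, and hence $s_0:=S-W\ge0$. The definition of $M$ also gives the counting bound

$$
|\{i:\Delta_i\le x\}|\le\max\{1,\,kx/\varepsilon\}\qquad\text{for all }x\ge0.\tag{4}
$$

For $s\le S$, define

$$
\theta_s=2^{s-S},\quad j_s=\frac k{\theta_s},\quad a_s=\frac\varepsilon{\theta_s},\quad y_{s,i}=\max\Big\{1,\frac{\Delta_i}{a_s}\Big\},\quad w_{s,i}=\sqrt{8b}\,\sigma_{s,i}.
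$$

Here $a_s$ is the accuracy sought in epoch $s$, and at most $j_s$ arms are within $a_s$ of the best. Note that $n\theta_s/2<2^s\le n\theta_s$.

Consider the pairs $(s,i)$ with $\max\{0,S-2W\}\le s\le S-1$, and their standardized errors $\xi_{s,i}=|\hat\mu_{s,i}-\mu_i|/w_{s,i}$. Define

$$
\mathcal E=\{\text{for every }u\ge\omega,\text{ fewer than }u^{-2}\text{ of these pairs have }\xi_{s,i}>u\}.
$$

Taking $u=1$ shows that all these errors are at most 1 on $\mathcal E$.

**Lemma 3.7 (Few large errors).** $\mathbb P(\mathcal E)\ge1-e^{-b}$.

On this event, accurate estimates give accurate ranks, which give accurate estimates in the next epoch.

**Lemma 3.8 (Coarse accuracy).** *On $\mathcal E$, the following hold for all $i$ and $s_0\le s\le S$:*

1. $1/p_{s,i}\le81j_sy_{s,i}^2/\pi$;
2. $w_{s,i}<\frac14\max\{a_s,\Delta_i\}$;
3. $r_{s,i}\le3j_sy_{s,i}$, *if $s>s_0$.*

*Moreover, $r_{S,1}=1$.*

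Summing item 1 over the epochs would lose a logarithm. The next lemma avoids this loss.

**Lemma 3.9 (Total variance).** *On $\mathcal E$, every arm satisfies*

$$
V_i\le\frac{6000}{b}\big(n^2\varepsilon^2+n^2\Delta_i^2+\tau^2\big).
$$

**Proof sketch.** In units of $nk/\pi$, epoch $s$ adds about $\sqrt{r_{s,1}/j_s}$ to $V_1$. The ratio $r_{s,1}/j_s$ is governed by the latest estimation error of arm 1, measured in units of $a_s$.

Since the estimates eventually become accurate, this error is at most a geometric average of their future changes. Let $u$ be the largest normalized change seen so far. The part of the error that exceeds $u$ raises $u$ soon afterwards, so its total cost telescopes.

The remaining part costs about $\sqrt u$. But the drift rank of the arm is at most $u^{-2}$, which caps the cost of the epoch at about $\theta_s/u^4$. The smaller of these two bounds is at most $\theta_s^{1/9}$, which is summable. When $u$ is below the noise level $\omega$, the uniform term replaces the drift term, and the bonus $\tau$ absorbs the extra variance. A martingale inequality then gives Theorem 3.2.

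## 4 Conclusion

For robust learners, the stochastic complexity of best-arm identification is of order $H_{\rm BOB}$ when $\kappa$ is known, and of order $H_{\rm BOB}\log K$ in the worst case when it is not. Both rates are compatible with the optimal adversarial rate, and one closed-form sampling rule attains the whole trade-off between the classes $\mathcal C_k$.

Our results concern orders of magnitude. The constant in Theorem 3.2 is far from sharp, and we make no claim about empirical performance. Sharp constants and the extension to linear bandits remain open.

## Appendix A. Omitted proofs for lemmas

### A.1 Proof that few errors are large (Lemma 3.7)

Suppose that $\mathcal E$ fails. Then, for some $u\ge\omega$, there are $N\ge u^{-2}$ pairs with $\xi_{s,i}>u$. Each of them has

$$
\xi_{s,i}^2>\max\{\omega^2,1/N\}\ge(\omega^2+1/N)/2.
$$

Hence there are signs $\varsigma_{s,i}\in\{-1,1\}$ such that each of these pairs satisfies

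$$
\varsigma_{s,i}(\hat\mu_{s,i}-\mu_i)>z\,\sigma_{s,i},\qquad\text{where } z=2\sqrt{4\log K+b/N}.\tag{5}
$$

Fix $N$ pairs and their signs. For a chosen pair $(s,i)$ and a round $t$ in epoch $s$, set

$$
\beta_{t,i}=\tfrac12\varsigma_{s,i}\,z\,\sigma_{s,i}\,p_{s,i}\,\mathbf 1\{z\sigma_{s,i}\le1\},
$$

and set all other coefficients to zero. These coefficients are predictable and satisfy $|\beta_{t,i}|\le p_i(t)$, so Lemma E.1 applies.

If (5) holds, then $z\sigma_{s,i}<1$, because $\hat\mu_{s,i}$ and $\mu_i$ lie in $[0,1]$. Moreover, (5) then holds for the unclipped average as well. For a positive sign, removing the clipping can only increase the estimate. For a negative sign, $\hat\mu_{s,i}<1$, so no clipping occurred.

Since $2^sp_{s,i}\sigma_{s,i}^2=1$, each pair satisfying (5) contributes at least $z^2/2-z^2/4$ to the sum in Lemma E.1. Thus (5) holds for all $N$ pairs with probability at most $e^{-Nz^2/4}=K^{-4N}e^{-b}$.

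There are at most $(4WK)^N$ choices of pairs and signs, and $4WK\le4K(K-1)\le K^4/2$. Summing over $N\ge1$ gives $\mathbb P(\mathcal E^c)\le e^{-b}$. ∎

### A.2 Proof of coarse accuracy (Lemma 3.8)

We use induction on $s$. Item 1 holds at $s_0$, because $1/p_{s_0,i}\le3K$ and $j_{s_0}=k2^W\ge K$.

*Item 1 at $s$ implies item 2 at $s$.* We have

$$
w_{s,i}^2=\frac{8b}{2^sp_{s,i}}\le\frac{16b}{n\theta_s}\cdot\frac{81k\,y_{s,i}^2}{\pi\theta_s}=\frac{1296}{2^{15}}a_s^2y_{s,i}^2<\frac{a_s^2y_{s,i}^2}{16}.
$$

*Item 2 at $s-1$ implies item 3 at $s$.* Recall that $a_{s-1}=2a_s$. If $\hat\mu_{s-1,i'}\ge\hat\mu_{s-1,i}$, then on $\mathcal E$,

$$
\Delta_{i'}-\Delta_i\le w_{s-1,i'}+w_{s-1,i}\le\frac{2a_s+\Delta_{i'}}4+\frac{2a_s+\Delta_i}4.
$$

Thus $\Delta_{i'}\le\frac53\Delta_i+\frac43a_s\le3a_sy_{s,i}$. By (4), there are at most $3j_sy_{s,i}$ such arms $i'$.

*Item 3 at $s$ implies item 1 at $s$.* Since $f_{j_s}$ is decreasing,

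$$
p_{s,i}\ge\frac\pi3f_{j_s}(3j_sy_{s,i})=\frac{\pi}{81j_sy_{s,i}^2}.
$$

This completes the induction. Finally, for $i\ne1$ we have $a_{S-1}=2\varepsilon\le2\Delta_i$. Item 2 gives $w_{S-1,1}+w_{S-1,i}<\Delta_i$, so $\hat\mu_{S-1,1}>\hat\mu_{S-1,i}$. Hence $r_{S,1}=1$. ∎

### A.3 Proof of the variance bound (Lemma 3.9)

Work on $\mathcal E$ and fix an arm $i$. Put $v_s=\pi/(j_sp_{s,i})$ and $R=\pi K/k$. Since $2^s\le n\theta_s$,

$$
V_i\le\frac{nk}{\pi}\sum_{s=0}^Sv_s.\tag{6}
$$

**Early and late epochs.** The uniform term in (2) gives

$$
v_s\le3R\theta_s\qquad\text{for every }s.\tag{7}
$$

As $R\le K/2$ and $\sum_{s\le s_0}\theta_s\le2/K$, the epochs $s\le s_0$ contribute at most 3 to $\sum_sv_s$.

For $s>s_0$ with $a_s<\Delta_i$, Lemma 3.8 gives $v_s\le81\theta_s^2\Delta_i^2/\varepsilon^2$. These epochs contribute at most $108\Delta_i^2/\varepsilon^2$.

The remaining epochs, if there are any, form an interval $s_0<s\le m$ with $m\le S$ and $a_m\ge\Delta_i$. For $s_0\le s\le m$ we have $y_{s,i}=1$ and $w_{s,i}<a_s/4$.

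**Errors are bounded by future changes.** For $s_0\le s<m$, define

$$
\delta_s=\frac{|\hat\mu_{s,i}-\mu_i|}{a_s},\qquad u_s=\max_{s_0<h\le s}\frac{|\hat\mu_{h,i}-\hat\mu_{h-1,i}|}{a_h},
$$

with $u_{s_0}=0$. Then $\delta_s\le1/4$ and $u_s\le3/4$. Set $u_s=1$ for $s\ge m$, so that $(u_s)$ is nondecreasing with values in $[0,1]$. The triangle inequality along the epochs $s,\dots,m-1$ gives

$$
\delta_s\le\sum_{h=s+1}^{m-1}2^{s-h}u_h+2^{s-m+1}\delta_{m-1}\le\sum_{l\ge1}2^{-l}u_{s+l}.\tag{8}
$$

**A finer rank bound.** Fix $s_0<s\le m$, and let $\eta=\max\{\omega,\theta_s^{1/3}\}\le1$. Fewer than $\eta^{-2}$ arms $i'$ have $\xi_{s-1,i'}>\eta$. Any other arm with $\hat\mu_{s-1,i'}\ge\hat\mu_{s-1,i}$ satisfies

$$
\Delta_{i'}-\Delta_i\le\frac\eta4(2a_s+\Delta_{i'})+2a_s\delta_{s-1},
$$

and therefore $\Delta_{i'}\le\frac43\Delta_i+\frac83a_s\delta_{s-1}+\frac23a_s\eta$. Using (4) and $\Delta_i/a_s\le2^{s-m}$, we obtain

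$$
r_{s,i}\le\eta^{-2}+1+j_s\Big(\tfrac43\,2^{s-m}+\tfrac83\delta_{s-1}+\tfrac23\eta\Big).
$$

Since $\eta^3\ge\theta_s$ and $k\ge2$, we have $\eta^{-2}+1\le2\eta^{-2}\le j_s\eta$. Combining this with item 3 of Lemma 3.8 gives

$$
r_{s,i}\le3j_sx,\qquad\text{where }x=\min\{1,\ 2^{s-m}+\delta_{s-1}+\eta\}.
$$

For $x\le1$ we have $f_j(3jx)\ge1/(27j\sqrt x)$. Hence $v_s\le81\sqrt x$.

**Telescoping.** Define the nonnegative numbers

$$
D_s=2^{(s-m)/2}+\theta_s^{1/6}+\sum_{l\ge1}2^{-l/2}\big(\sqrt{u_{s-1+l}}-\sqrt{u_{s-1}}\big).
$$

Apply (8), the subadditivity of the square root, and $\sum_{l\ge1}2^{-l/2}=1+\sqrt2$. This yields $\sqrt x\le D_s+(1+\sqrt2)\sqrt{u_{s-1}}+\sqrt\omega$, and so

$$
v_s\le81D_s+280\sqrt{\max\{u_{s-1},\omega\}}.\tag{9}
$$

For fixed $l$, the sum over $s$ of $\sqrt{u_{s-1+l}}-\sqrt{u_{s-1}}$ counts each increment of $\sqrt{u}$ at most $l$ times. It is therefore at most $l$, and

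$$
\sum_{s_0<s\le m}D_s\le\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/6}}+\sum_{l\ge1}l\,2^{-l/2}\le21.\tag{10}
$$

**The drift term.** Write $u=u_{s-1}$, and suppose first that $u>\omega$. Some $h$ with $s_0<h\le s-1$ satisfies

$$
|\hat\mu_{h,i}-\hat\mu_{h-1,i}|=ua_h>u\,(w_{h,i}+w_{h-1,i}).
$$

This $h$ belongs to the window that defines $Z_{s,i}$, because $s-W\le s_0$. Thus $Z_{s,i}>u\sqrt{8b}$.

Every arm $i'$ with $Z_{s,i'}>u\sqrt{8b}$ has $\xi_{h',i'}>u$ for some epoch $h'$ with $s-W-1\le h'\le s-1$. These epochs are covered by $\mathcal E$, since $s-W-1\ge S-2W$. Hence $r'_{s,i}\le u^{-2}$.

It follows that $p_{s,i}\ge u^4/6$ and $v_s\le3\theta_s/u^4$. Combining this with (9) and $\min\{A,B\}\le A^{8/9}B^{1/9}$ gives

$$
v_s\le81D_s+280\min\{\sqrt u,\ \theta_su^{-4}\}\le81D_s+280\,\theta_s^{1/9}.
$$

If instead $u\le\omega$, then (7), (9) and $\min\{A,B\}\le A^{4/5}B^{1/5}$ give

$$
v_s\le81D_s+280\min\{\sqrt\omega,\ R\theta_s\}\le81D_s+280\,(R\omega^2\theta_s)^{1/5}.
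$$

In both cases, $v_s\le81D_s+280(1+R\omega^2)\theta_s^{1/9}$.

**Summation.** By (10) and $\sum_s\theta_s^{1/9}\le13.5$,

$$
\sum_{s=0}^Sv_s\le3+108\frac{\Delta_i^2}{\varepsilon^2}+1701+3780(1+R\omega^2)\le6000\Big(1+\frac{\Delta_i^2}{\varepsilon^2}+R\omega^2\Big).
$$

Finally, $nk/\pi\le n^2\varepsilon^2/b$ and $(nk/\pi)R\omega^2=nK\omega^2=\tau^2/b$. Substituting into (6) proves the lemma. ∎

## Appendix B. Error bound for adversarial rewards (Theorem 3.1)

If $n\Delta_{\min}<2\tau$, then $n/H_{\rm UNIF}<16\log K$ and the claim is trivial. Otherwise, recommending $i\ne1$ requires $\hat G_{n,i}+\tau\ge\hat G_{n,1}$, and hence

$$
(\hat G_{n,i}-n\mu_i)-(\hat G_{n,1}-n\mu_1)\ge n\Delta_{\min}/2.
$$

Apply Lemma E.1 with $\beta_{t,i}=-\beta_{t,1}=\beta:=\Delta_{\min}/(24K)$ and all other coefficients zero. Since $V_1+V_i\le6nK$, the displayed event has probability at most

$$
\exp\big(-\beta n\Delta_{\min}/2+6nK\beta^2\big)=\exp\Big(-\frac{n\Delta_{\min}^2}{96K}\Big).
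$$

A union bound over $i$ completes the proof. ∎

## Appendix C. Error bound for stochastic rewards (Theorem 3.2)

Fix $i\ne1$ and put $x_i=n\Delta_i+\tau$. On $\mathcal E$, arm 1 receives the bonus in (3), by Lemma 3.8. So on $\mathcal E\cap\{J_n=i\}$,

$$
(\hat G_{n,i}-n\mu_i)-(\hat G_{n,1}-n\mu_1)\ge x_i.
$$

Since $\Delta_1=0$ and $\varepsilon\le\Delta_i$, Lemma 3.9 gives $V_1+V_i\le18000\,x_i^2/b$ on $\mathcal E$.

Let $\beta=b/(36000\,x_i)$. The bounds $b\le n\varepsilon/K$ and $x_i\ge n\varepsilon$ show that $\beta\le1/(3K)$. We may therefore apply Lemma E.1 with $\beta_{t,i}=-\beta_{t,1}=\beta$. On $\mathcal E\cap\{J_n=i\}$, the sum in that lemma is at least

$$
\beta x_i-\beta^2(V_1+V_i)\ge\beta x_i/2=b/72000.
$$

Together with Lemma 3.7, this gives

$$
\mathrm{err}_n\le e^{-b}+(K-1)e^{-b/72000}\le K\exp(-2^{-17}b).\qquad∎
$$

## Appendix D. Lower bounds

### D.1 A constraint on the exponents of robust learners

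Changing the mean of one arm partway through the game is an idea of Abbasi-Yadkori et al. (2018). We give all alternatives the same switching time, so that they compete for the same early samples. For $\theta=1$, this is the reflection argument of Carpentier and Locatelli (2016).

**Lemma D.1.** *Let $\theta\in(0,1]$ and $d_2,\dots,d_K\in(0,\frac14]$. Let $\nu$ be the Bernoulli instance with means $\frac12,\frac12-d_2,\dots,\frac12-d_K$. Let $\nu^i$ be obtained from $\nu$ by changing the mean of arm $i$ to $\frac12+\theta d_i$. Every robust learner satisfies*

$$
\sum_{i=2}^K\frac{\Gamma(\nu^i)}{d_i^2}\le22\,\theta.
$$

*Proof.* Let $t_0=\lceil\theta n\rceil$. Let $N_i$ be the expected number of pulls of arm $i$ in the first $t_0$ rounds under $\nu$, so that $\sum_iN_i=t_0$.

Let $Q^i$ be the law of the interaction when the reward table is drawn in advance, from $\nu$ in the first $t_0$ rounds and from $\nu^i$ afterwards. The average reward of arm $i$ converges in probability to

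$$
\tfrac12-\theta d_i+(1-\theta)\theta d_i=\tfrac12-\theta^2d_i.
$$

So, with probability tending to one, arm 1 is best in the table by a margin of at least $\frac12\theta^2\min_{i'}d_{i'}$. Conditioning on the table and using robustness gives $Q^i(J_n=1)\to1$.

Under $\nu^i$, recommending arm 1 is an error. The two environments differ only at arm $i$ in the first $t_0$ rounds, where

$$
\mathrm{kl}\big(\tfrac12-d_i,\tfrac12+\theta d_i\big)\le\frac{(2d_i)^2}{3/16}\le22d_i^2.
$$

Lemma E.2 therefore gives

$$
Q^i(J_n=1)\log\frac1{\mathrm{err}_n(\nu^i)}\le22N_id_i^2+\log2.
$$

Divide by $nd_i^2$, sum over $i$, and take the lower limit. ∎

*Remark.* The lemma contains the bound of Abbasi-Yadkori et al. in exponent form. Given gaps with $\Delta_K\le\frac14$, take $d_i=\Delta_i$, an index $j$ with $j/\Delta_j=M$, and $\theta=\Delta_{\min}/\Delta_j$. Then some $i\in(j/2,j]$ has $\Gamma(\nu^i)\le44\theta\Delta_j^2/j=44/H_{\rm BOB}(\nu)$. Since $\Delta_i\ge\Delta_j/2$, the values of $\Delta_{\min}$ and $M$ for $\nu^i$ are within a factor two of those for $\nu$.

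### D.2 Proof of Theorem 3.5

Let $B$ be an integer with $1\le B\le K/2$, and let $\varepsilon=1/(4K)$. Apply Lemma D.1 with $d_i=\varepsilon\max\{i,B\}$ and $\theta=1/B$.

Fix $i\ge2B$ and sort the arms of $\nu^i$. The arm in position 2 has gap $\varepsilon i/B\ge2\varepsilon$. The arm in position $r\ge3$ has gap at least

$$
2\varepsilon+\varepsilon\max\{r-1,B\}\ge\varepsilon\max\{r,B\}.
$$

All gaps are at most $2\varepsilon K$. Hence $1/(2\varepsilon)\le M(\nu^i)\le1/\varepsilon$, and $\nu^i$ satisfies

$$
\frac i{2B}\le\kappa\le\frac iB,\qquad \frac B{2i\varepsilon^2}\le H_{\rm BOB}\le\frac B{i\varepsilon^2},\qquad H_{\rm SR}\le\frac1{\varepsilon^2}\max\Big\{\frac{2B^2}{i^2},\frac1B\Big\}.\tag{11}
$$

In particular, $H_{\rm BOB}(\nu^i)/i\le B/d_i^2$. Lemma D.1 now gives

$$
\sum_{i=2B}^K\frac{H_{\rm BOB}(\nu^i)\,\Gamma(\nu^i)}{i}\le22.\tag{12}
$$

**Part (a).** Take $B=1$. For $k\in\mathcal K$ and $k/2<i\le k$, (11) shows that $\nu^i\in\mathcal C_k$. These ranges of $i$ are disjoint, and the sum of $1/i$ over each is at least $1/2$. The claim follows from (12).

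**Part (b).** Take $B=\lceil\sqrt K\rceil$, and consider the integers $i\in[BK^{1/8},BK^{3/8}]$. For $K\ge256$ they lie in $[2B,K]$, and

$$
\sum_i\frac1i\ge\frac14\log K-\frac1{BK^{1/8}}\ge\frac15\log K.
$$

By (12), one of them has $H_{\rm BOB}(\nu^i)\Gamma(\nu^i)\le110/\log K$. For this $i$, (11) gives

$$
\frac{H_{\rm BOB}}{H_{\rm SR}}\ge\min\Big\{\frac i{4B},\frac{B^2}{2i}\Big\}\ge\frac{K^{1/8}}4,\qquad \frac{H_{\rm UNIF}}{H_{\rm BOB}}=\frac K\kappa\ge K^{5/8}.\qquad∎
$$

### D.3 Proof of Proposition 3.6

Let $\varepsilon=1/(8K)$, so that $\Delta_i=\varepsilon i$ for $i\ge2$ and $H_{\rm BOB}=1/(2\varepsilon^2)$. For $z\in(0,1]$, define

$$
x(z)=\frac{\max\{0,\log(Kz)\}}{\log K},\qquad d(z)=\frac{6\varepsilon\,x(z)}{z\log K},\qquad y(z)=\frac{3x(z)^2}{z}.
$$

The function $d$ is continuous, and $\int_0^zd=3\varepsilon x(z)^2=\varepsilon z\,y(z)$. For $z\ge1/K$ we have $1/z=K^{1-x(z)}$. Maximizing over $x$ and using $K\ge4$ gives

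$$
d(z)\le\frac{3}{4e\log^2K}<\frac14,\qquad y(z)\le\frac{12K}{e^2\log^2K}\le K.
$$

Let $Q_n$ be the law of P1 when the mean of arm 1 in round $t$ is lowered to $\frac12-d(t/n)$. The estimates $\hat g_{t,i}$ are conditionally unbiased and bounded by $KL_K$. Hence, for each fixed $z$, in $Q_n$-probability,

$$
\frac{\hat G_{\lfloor zn\rfloor,i}-\hat G_{\lfloor zn\rfloor,1}}{n}\to\varepsilon z\,(y(z)-i)\qquad\text{for }i\ge2.
$$

Since $y(1)=3$, arm 2 finishes ahead of arm 1, and $Q_n(J_n\ne1)\to1$. Also, with probability tending to one, the rank of arm 1 in round $\lceil zn\rceil$ is at least $\max\{1,y(z)-1\}\ge y(z)/2$.

Apply Lemma E.2 to the event $\{J_n\ne1\}$, with $\mathrm{kl}(\frac12-d,\frac12)\le4d^2$. The reverse Fatou lemma gives

$$
\Gamma\le\int_{1/K}^1\frac{8\,d(z)^2}{L_K\,y(z)}\,dz=\frac{96\varepsilon^2}{L_K\log K}\le\frac{48}{H_{\rm BOB}\log^2K}.\qquad∎
$$

## Appendix E. Auxiliary lemmas

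Both lemmas are standard. The first is an exponential supermartingale bound of the type in Freedman (1975). Write $\mu_{t,i}=\mu_i$ in the stochastic regime and $\mu_{t,i}=g_{t,i}$ in the adversarial regime.

**Lemma E.1.** *Let $\beta_{t,i}$ be determined before round $t$, with $|\beta_{t,i}|\le p_i(t)$. For every $x>0$,*

$$
\mathbb P\Big(\sum_{t\le n}\sum_{i\in[K]}\Big[\beta_{t,i}(\hat g_{t,i}-\mu_{t,i})-\frac{\beta_{t,i}^2}{p_i(t)}\Big]\ge x\Big)\le e^{-x}.
$$

*Proof.* The sum $Y_t=\sum_i\beta_{t,i}\hat g_{t,i}$ has at most one nonzero term, so $|Y_t|\le1$ and $e^{Y_t}\le1+Y_t+Y_t^2$. Given the past, $Y_t$ has mean $\sum_i\beta_{t,i}\mu_{t,i}$ and second moment at most $\sum_i\beta_{t,i}^2/p_i(t)$. The exponentials of the partial sums in the statement therefore form a supermartingale starting at 1. Markov's inequality gives the result. ∎

The second is the usual change of measure (see Kaufmann et al., 2016). Let $\mathrm{kl}$ denote the Bernoulli relative entropy, which satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

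**Lemma E.2.** *Let $Q$ and $P$ be the laws of the interaction of one learner with independent Bernoulli rewards of means $\mu'_{t,i}$ and $\mu_{t,i}$, respectively. For every event $A$ determined by the interaction,*

$$
Q(A)\log\frac1{P(A)}\le\sum_{t\le n}\sum_{i\in[K]}Q(I_t=i)\,\mathrm{kl}(\mu'_{t,i},\mu_{t,i})+\log2.
$$

*Proof.* By the chain rule, the double sum equals $\mathrm{KL}(Q\|P)$. By data processing, this is at least $\mathrm{kl}(Q(A),P(A))\ge Q(A)\log(1/P(A))-\log2$. ∎
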